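# Dimension-Free Parallel Complexity of Box Constrained Quadratic and $\ell_2$-$\ell_p$ Minimization: $\epsilon^{-2}$ Is Optimal for the Euclidean Residual Unless EXP = PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract** Projected gradient descent for box constrained quadratic programs, and the first order interior point algorithm of Bian, Chen and Ye for box constrained $\ell_2$-$\ell_p$ problems, bring the Euclidean norm of the stationarity residual below $\epsilon$ in $O(\epsilon^{-2})$ iterations on normalized instances of any dimension. Oracle arguments cannot show that this bound is optimal, because one gradient and one Hessian reveal a quadratic. We prove that it is optimal among deterministic parallel algorithms with polynomially many processors, unless EXP = PSPACE. For either problem, parallel time $\epsilon^{-\kappa}$ with $\kappa<2$, up to polylogarithmic factors, implies this collapse. In the $\ell_2$-$\ell_p$ case the output is required to be no worse than a given starting point. Without any complexity assumption, we show that the best exponent, up to subpolynomial factors, is either $2$ or $0$. The proofs encode any Boolean circuit of depth $D$ and arbitrary width in the approximate stationary points of a quadratic program, with $\epsilon$ about $D^{-1/2}$. A faster algorithm can then be applied repeatedly to its own circuit.

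**Keywords** non-Lipschitz optimization · nonconvex quadratic programming · complexity analysis · interior point method · parallel computation

**Mathematics Subject Classification** 90C26 · 90C20 · 90C60 · 68Q17

## 1 Introduction

We study the number of iterations needed to find an approximate stationary point of

$$\min\ f(x)=H(x)+\sum_{i=1}^n x_i^p\quad\text{s.t. } 0\le x\le e, \tag{1}$$

where $H$ is a strongly convex quadratic function, $p\in(0,1)$ is a fixed rational number and $e=(1,\dots,1)^T$. We also study the nonconvex quadratic program

$$\min\ q(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t. } 0\le x\le b. \tag{2}$$

Bian, Chen and Ye [3] gave an interior point algorithm with an $O(\epsilon^{-2})$ iteration bound for a class of problems that contains (1). They asked whether their bounds are sharp, and whether $O(\epsilon^{-1}\log\epsilon^{-1})$ can be reached when $H$ is quadratic. A negative answer must cover methods that see all the data and solve linear systems or ball constrained subproblems in every iteration. Three lines of earlier work bear on the question.

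**Upper bounds.** Ye [24] obtained $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations for quadratic programs, and Haeser, Liu and Ye [14] obtained $O(\epsilon^{-1})$. Both measure accuracy by complementarity, which is weaker near a bound than the projected gradient. For $\ell_2$-$\ell_p$ problems without upper bounds, Ge, He and He [10] obtained $O(\log\epsilon^{-1})$ iterations. Cubic regularization needs $O(\epsilon^{-3/2})$ evaluations under convex constraints [5], but its subproblem is CLS-hard on a box [16].

**Oracle lower bounds.** Carmon, Duchi, Hinder and Sidford [4] proved that $\Omega(\epsilon^{-2})$ queries are necessary for a black-box function with Lipschitz gradient. Hamaguchi, Marumo and Takeda [15] proved an $\Omega(\epsilon^{-2})$ bound on the proximal queries of deterministic methods, for a quadratic plus a black-box term. In (1) and (2) nothing is hidden, so these results do not apply.

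**Computational lower bounds.** Fearnley, Goldberg, Hollender and Savani [9] showed that computing a KKT point of (2) is CLS-complete. This is evidence against running time polynomial in $\log\epsilon^{-1}$, but it does not identify an exponent. Some unweighted local search problems are P-complete [22]. Condon's strict P-completeness [7] gives sharp exponents for parallel time, under the hypothesis that sequential computation has no general polynomial speedup.

We determine the exponent for (1) and (2) under the hypothesis EXP $\ne$ PSPACE, which itself involves no exponent. Let accuracy be measured by the Euclidean norm of the residual, and require descent from the starting point in (1).

- Unless EXP = PSPACE, no deterministic algorithm with polynomially many processors solves either problem in parallel time $\epsilon^{-\kappa}$, $\kappa<2$, up to polylogarithmic factors (Theorem 2). This excludes dimension-free bounds $O(\epsilon^{-1}\log\epsilon^{-1})$ and $O(\epsilon^{-3/2})$ for all methods whose iterations run in polylogarithmic parallel time.
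- Unconditionally, the best exponent up to subpolynomial factors is $0$ or $2$. It is $0$ exactly when all of P has uniform polynomial size circuits of depth $O(n^\alpha)$ for every $\alpha>0$ (Theorem 3).

| | Problem | Conclusion | Hypothesis |
|---|---|---|---|
| [4] | smooth black box | $\Omega(\epsilon^{-2})$ queries | none |
| [15] | quadratic plus black box | $\Omega(\epsilon^{-2})$ proximal queries | none |
| [9] | (2), explicit | time not polynomial in $\log\epsilon^{-1}$ | CLS $\ne$ FP |
| **this paper** | (1) and (2), explicit, Euclidean residual | dimension-free parallel exponent is $2$ | EXP $\ne$ PSPACE |

Table 1: Lower bounds for finding stationary points

The definition of stationarity in [3] uses the maximum norm. We show that the algorithm of [3] also meets the Euclidean requirement, and we answer the two questions for this form of its guarantee. Our lower bound does not cover the maximum norm, or iteration bounds with polynomial factors in $n$.

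The main step is Theorem 1, a simulation of circuits by quadratic programs in which the required accuracy depends only polylogarithmically on the width of the circuit. Its proof uses several known ideas.

- We arithmetize a circuit by sum-checking and low degree extensions [2,11,19], arranged in a sequence as in [6], and use the low degree test of [21].
- The chain of cutoff functions in Lemma 5 is modelled on [4].
- Quadratic penalties that propagate derivatives backwards appear in [9]. Related energies are used for neural networks [13,23].

The final amplification is in the spirit of the self-reducibility arguments of [1,18].

Section 2 defines the two problems and proves the upper bounds. Section 3 gives the simulation, and Section 4 derives the lower bounds.

We write $\|\cdot\|$ for the Euclidean norm and $X=\mathrm{diag}(x)$. Absolute values, squares, minima and maxima of vectors and matrices are taken entrywise.

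## 2 Parallel Complexity of Stationary Points

### 2.1 Stationarity Measures

For a $C^1$ function $g$ on a box with projection $\Pi$, let
$$r_g(x)=x-\Pi(x-\nabla g(x)).$$
For (1), let
$$s_f(x)=\max\{X\nabla f(x),\,x-e\},\qquad [X\nabla f(x)]_i=x_i[\nabla H(x)]_i+px_i^p .$$
The condition $\|s_f(x)\|_\infty\le\epsilon$ is equivalent to [3, Definition 1] up to a factor $2$ in $\epsilon$.

**Definition 1** All data are rational, and $1/\epsilon$ is a positive integer.

- *Problem QP.* Given (2) with $\|Q\|,\|c\|,\|b\|\le1$, find a feasible $x$ with $\|r_q(x)\|\le\epsilon$.
- *Problem $L_2L_p$.* Given (1) with $\frac{p(1-p)}2I\preceq\nabla^2H\preceq25I$, and $x^0\in(0,1]^n$ with $f(x^0)-\min f\le1$, find a feasible $x$ with $f(x)\le f(x^0)$ and $\|s_f(x)\|\le\epsilon$.

The descent condition is needed because $s_f(0)=0$ for every instance.

### 2.2 Parallel Algorithms

**Definition 2** A *parallel algorithm* is a family of Boolean circuits of bounded fan-in, one for each input length $N$ and accuracy $\epsilon$, that outputs a rational solution of every valid instance. The circuits must be constructible in space $O(\log(N/\epsilon))$, so they have polynomial size. Their depth is the parallel time.

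Matrix products, linear systems and determinants have circuits of polylogarithmic depth [8]. So does any iteration made of polylogarithmically many such operations, for example a bisection search for the multiplier of a ball constrained subproblem to inverse polynomial accuracy. A method with $O(\epsilon^{-\kappa})$ such iterations, on numbers of polynomial length, has depth $\epsilon^{-\kappa}\log^{O(1)}(N/\epsilon)$.

**Lemma 1** *Both problems have parallel algorithms of depth $\epsilon^{-2}\log^{O(1)}(N/\epsilon)$.*

*Proof* For QP, the step $x\mapsto x-r_q(x)$ decreases $q$ by at least $\|r_q(x)\|^2/2$, and $q$ varies by at most $3$ on the box.

For $L_2L_p$, let $x>0$, $g=\nabla f(x)$ and $s=s_f(x)$. The step $\Delta$ of [3] minimizes the overestimate $\sum_i(g_i\Delta_i+\frac{25}2\Delta_i^2)$ of $f(x+\Delta)-f(x)$ over $-x/2\le\Delta\le e-x$. Its $i$th term is at most $-|g_i\Delta_i|/2$. If $\Delta_i=-x_i/2$, this bound equals $-|s_i|/4$. Otherwise $|g_i|\ge25|\Delta_i|\ge|s_i|$. Hence $f$ decreases by at least $\min\{1,\|s\|^2\}/50$.

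An iteration requires a matrix-vector product and coordinatewise arithmetic, including roots of fixed degree. These have polylogarithmic depth at polynomial precision. We stop when an estimate of the residual norm, accurate to $\epsilon/4$, is at most $3\epsilon/4$. Before that, rounding to polynomially many bits preserves a decrease of order $\epsilon^2$ per step. ∎

## 3 Simulation of Circuits by Quadratic Programs

In this section, $C$ is a circuit with $S$ gates, each a Boolean constant or the NAND of two gates. Its output is $\mathrm{val}(C)$. We are given a bound $D$ on its depth, $1\le D\le S$. By padding, $S$ exceeds any required constant. A quantity is *moderate* if it is at most $(\log S)^{O(1)}$.

We may assume that each gate carries a level in $\{0,\dots,D\}$, with constants at level $0$ and each NAND gate above its inputs. To arrange this in logarithmic space, set all NAND gates to $0$ and unroll $D$ rounds of simultaneous updates. The size becomes at most $S(D+1)$.

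### 3.1 A Self-Checking Sequence of Polynomials

Let $k=\lceil\log_2S\rceil$, $m=\lceil\log S/\log k\rceil$ and $d=5mk$. Choose a prime $\nu\in[4d,8d]$, and identify the field $\mathbb F$ of order $\nu$ with $\{0,\dots,\nu-1\}$. Put $\mathbb K=\{0,\dots,k-1\}$ and $\Xi=\mathbb F^{3m}$. Then $S\le|\Xi|\le S^{O(1)}$.

Index the gates by $\mathbb K^m$, adding constants $0$ if necessary. Define two indicator functions of $(a,b,c)\in(\mathbb K^m)^3$:

- $I=1$ if $a$ is a constant gate $1$ and $b=c=0$;
- $E_t=1$ if $a$ is a NAND gate of level at most $t$ with ordered inputs $b,c$.

Extend both to polynomials on $\Xi$ of degree less than $k$ in each variable. For a function $G:\Xi\to\mathbb F$, set
$$(M_tG)(a,b,c)=I(a,b,c)+E_t(a,b,c)\big(1-G(b,0,0)G(c,0,0)\big),$$
$$(\Sigma_jG)(\xi)=\sum_{u\in\mathbb K}G(\xi_1,\dots,\xi_{j-1},u,\xi_{j+1},\dots,\xi_{3m}).$$
The operator $U_t=\Sigma_{m+1}\cdots\Sigma_{3m}M_t$ has $\ell=2m+1$ factors.

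List the factors of $U_0,U_1,U_1,U_2,U_2,\dots,U_D,U_D$ in order of application. Append the operator that maps $G$ to the constant function $G(a_{\rm out},0,0)$, where $a_{\rm out}$ is the output gate. Call this list $\Phi_1,\dots,\Phi_T$, so $T=(2D+1)\ell+1$. Define
$$G_0=U_00,\qquad G_s=\Phi_sG_{s-1}\quad(1\le s\le T).$$
For $\ell\le i\le T$, let $j(i)$ be the largest multiple of $2\ell$ with $j(i)+\ell\le i$. The *window* $\mathcal W_i=\{j(i),\dots,i\}$ has at most $3\ell$ elements, and $\mathcal W_i\setminus\{i\}\subseteq\mathcal W_{i-1}$ for $i>\ell$.

**Lemma 2** *Every $G_s$ has total degree at most $d$, and $G_T$ is the constant $\mathrm{val}(C)$. With $j=j(i)$, the tuple $(G_s)_{s\in\mathcal W_i}$ is the only tuple of functions $(G'_s)$ that satisfies*
$$G'_{j+\ell}=G'_j,\qquad G'_s=\Phi_sG'_{s-1}\quad(j<s\le i). \tag{3}$$

*Proof* For any $G$, the function $U_tG$ depends only on $a$, and has degree less than $k$ in each variable. It is therefore determined by its values on $\mathbb K^m$. At a constant gate it equals that constant. At a NAND gate with inputs $b,c$, it equals $1-G(b,0,0)G(c,0,0)$ if the level is at most $t$, and $0$ otherwise.

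By induction on the level, $U_t$ has exactly one fixed point $V_t$. This function interpolates the gate values up to level $t$ and is zero at higher gates. Moreover $G_0=V_0$ and $U_tV_{t-1}=V_t$. Thus $G_{2t\ell}=G_{(2t+1)\ell}=V_t$, and $G_T=\mathrm{val}(C)$. Applying an operator $M_t$ to one of these fixed points gives degree at most $5mk$, and $\Sigma_j$ does not raise the degree.

Finally, write $j=2t\ell$. Equations (3) give $G'_j=U_tG'_j$. So $G'_j=V_t$, which determines the other entries. ∎

We use two further properties, both immediate from the definitions. First, $\deg G\le d$ implies $\deg\Phi_sG\le3d$. Second, viewing the values of $G$ as integers, each operator has the form
$$(\Phi_sG)(\xi)=\phi_{s,\xi}\Big(\sum_{u=1}^k\beta_{s,u}\,G(\pi_{s,u}\xi)\Big), \tag{4}$$
with maps $\pi_{s,u}:\Xi\to\Xi$, coefficients $\beta_{s,u}\in\{0,1,\nu\}$ and functions $\phi_{s,\xi}:\mathbb Z\to\mathbb F$. For $M_t$, the coefficients $1$ and $\nu$ encode the two arguments in one integer.

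Let $\lambda_u\in\mathbb F$ represent $(-1)^{u+1}\binom{d+1}u$. Every polynomial of degree at most $d$ satisfies
$$G(\xi)=\sum_{u=1}^{d+1}\lambda_uG(\xi+u\zeta)\pmod\nu\qquad(\xi,\zeta\in\Xi). \tag{5}$$
We need the following converse.

**Low degree test** (Rubinfeld and Sudan [21]) *Suppose $G:\Xi\to\mathbb F$ violates (5) for a fraction $\delta\le1/(2(d+2)^2)$ of the pairs $(\xi,\zeta)$. Then $G$ differs from some polynomial of total degree at most $d$ on at most a fraction $2\delta$ of $\Xi$.*

### 3.2 A Smooth Function That Evaluates the Circuit

Let $\Omega=\Xi\times\Xi$ and $w=|\Omega|$. A *channel* is a vector $z\in\mathbb R^\Omega$, and $\langle z\rangle$ is its mean. For a vector made of channels, $\|z\|_*$ is the largest mean absolute value of a channel. Thus
$$\|z\|_*\le\min\{\|z\|_\infty,\ \|z\|/\sqrt w\}. \tag{6}$$
A matrix $A$ acting between such vectors is *$\Lambda$-balanced* if $|A|$ and $|A|^T$ have operator norm at most $\Lambda$ for both $\|\cdot\|_*$ and $\|\cdot\|_\infty$.

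**Definition 3** A *network* is a function $F(x)=e^Tz_L$, where
$$z_0=x,\qquad a_l=A_lz_{l-1},\qquad z_l=\chi_l(a_l)\quad(1\le l\le L).$$
Here $L$ is an absolute constant, and the $A_l$ are $\Lambda$-balanced for a moderate integer $\Lambda$. The map $\chi_l$ applies to each coordinate its own *activation* $\chi$. This is a piecewise polynomial $C^1$ function with $|\chi|,|\chi'|,|\chi''|\le\Lambda$, constant on $(-\infty,-\Lambda]$ and on $[\Lambda,\infty)$.

We build networks from three kinds of operations.

1. Linear combinations of doubly stochastic images of channels, with a moderate number of terms and moderate coefficients. An example is $\langle z\rangle$, stored as a constant channel.
2. Activations. On moderate ranges these include copies and squares, and hence give products.
3. In particular, the *flat extension* $\tilde\phi$ of an integer function $\phi$ with moderate domain and range. It equals $\phi(j)$ on $[j-\frac14,j+\frac14]$ and is a monotone cubic between these intervals.

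Doubly stochastic matrices are $1$-balanced. Hence any composition of these operations with constant depth, in which each channel is used a moderate number of times, fits Definition 3.

For $G:\Xi\to\mathbb F$, let $[G]$ be the channel $[G](\xi,\zeta)=G(\xi)$. For a channel $z$, let $\bar z(\xi)$ be its mean over $\zeta$. For any map $\pi:\Xi\to\Xi$, define
$$(\mathcal R_\pi z)(\xi,\zeta)=\widetilde{\mathrm{mod}}\Big(\sum_{u=1}^{d+1}\lambda_u\,\bar z(\pi\xi+u\zeta)\Big),\qquad(\mathcal C_\pi z)(\xi,\zeta)=\widetilde{\mathrm{mod}}\big(\overline{\mathcal R_\pi z}(\xi)\big),$$
where $\widetilde{\mathrm{mod}}$ is the flat extension of reduction modulo $\nu$. We omit $\pi$ when it is the identity.

For each fixed $\xi$ and $u$, the point $\pi\xi+u\zeta$ is uniform in $\Xi$ when $\zeta$ is. This has two consequences. The matrices used in $\mathcal R_\pi$ are doubly stochastic. Also, for a moderate $\Lambda_1\ge1$,
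$$\overline{|\mathcal R_\pi z-\mathcal R_\pi z'|}(\xi)\le\Lambda_1\|z-z'\|_*\qquad\text{for every }\xi. \tag{7}$$
Following (4), set $(\hat\Phi_sz)(\xi,\zeta)=\tilde\phi_{s,\xi}\big(\sum_u\beta_{s,u}(\mathcal C_{\pi_{s,u}}z)(\xi,\zeta)\big)$. Let $\theta=1/(20\Lambda_1)$.

**Lemma 3** *If $\deg G\le d$ and $\|z-[G]\|_*\le\theta$, then $\mathcal C_\pi z=[G\circ\pi]$ and $\hat\Phi_sz=[\Phi_sG]$.*

*Proof* By (5), $\mathcal R_\pi[G]=[G\circ\pi]$. By (7), $\overline{\mathcal R_\pi z}(\xi)$ is within $1/20$ of $G(\pi\xi)$ for every $\xi$, so the flat extension returns $G(\pi\xi)$ exactly. The second claim follows from (4). ∎

For each $i=\ell,\dots,T$, introduce variables $x^i=(x^i_s)_{s\in\mathcal W_i}$, where each $x^i_s$ is a channel in $[0,\nu-1]^\Omega$. Let
$$\rho_i=\sum_{s\in\mathcal W_i}\big\langle(x^i_s-[G_s])^2\big\rangle .$$
The polynomials $G_s$ are not available without evaluating the circuit. Nevertheless, a network can compute a truncation of $\rho_i$ exactly.

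Let $\omega$ be the $1$-periodic function equal to $4t^2(1-t)^2$ on $[0,1]$. It vanishes on $\mathbb Z$, and $\omega(t)\ge\mathrm{dist}(t,\mathbb Z)^2$. With $z_s=\mathcal Cx^i_s$ and $j=j(i)$, define
$$\hat\rho_i=\sum_{s=j}^i\big\langle(x^i_s-z_s)^2+\omega(z_s)+(z_s-\mathcal Rz_s)^2\big\rangle+\sum_{s=j+1}^i\big\langle(z_s-\hat\Phi_sz_{s-1})^2\big\rangle+\big\langle(z_{j+\ell}-z_j)^2\big\rangle .$$

**Lemma 4** *There is $\tau\in(0,\theta]$, with $1/\tau$ moderate, such that $\min\{\rho_i,\hat\rho_i\}\le\tau^2$ implies*
$$\|x^i_s-[G_s]\|_*\le\theta\quad(s\in\mathcal W_i)\qquad\text{and}\qquad\hat\rho_i=\rho_i .$$

*Proof* The first conclusion implies the second. Indeed, Lemma 3 gives $z_s=[G_s]$, and all additional terms in $\hat\rho_i$ vanish by (3) and (5). If $\rho_i\le\tau^2$, the first conclusion follows from the Cauchy–Schwarz inequality.

Suppose $\hat\rho_i\le\tau^2$. The channel $z_s$ is independent of $\zeta$ and takes values in $[0,\nu-1]$. Rounding it gives a function $G''_s:\Xi\to\mathbb F$ with $\|z_s-[G''_s]\|_*\le\tau$. By (7),
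$$\|[G''_s]-\mathcal R[G''_s]\|_*\le(2+\Lambda_1)\tau .$$
Both channels on the left are integral, so this bounds the fraction of violations of (5). For small $\tau$, the low degree test gives a polynomial $G'_s$ of degree at most $d$ with
$$\|z_s-[G'_s]\|_*\le\big(1+2\nu(2+\Lambda_1)\big)\tau\le\theta/2 .$$
The two requirements on $\tau$ can be met with $1/\tau$ moderate.

Lemma 3 now gives $\hat\Phi_sz_{s-1}=[\Phi_sG'_{s-1}]$. Therefore the two sides of each equation in (3) differ on a fraction at most $\theta+\tau<1/4$ of $\Xi$. They have degree at most $3d\le3\nu/4$, so they are equal by the Schwartz–Zippel lemma. Lemma 2 gives $G'_s=G_s$, and hence $\|x^i_s-[G_s]\|_*\le\tau+\theta/2\le\theta$. ∎

**Lemma 5** *There are a network $F$ on the box of the variables $(x^i)$, with $D(\log S)^{O(1)}$ channels, and a number $\eta_1$ with $1/\eta_1$ moderate, such that*
$$\|r_F(x)\|_*\le\eta_1\quad\Longrightarrow\quad|\langle x^T_T\rangle-\mathrm{val}(C)|\le\tfrac14 .$$
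*Here $x^T_T$ is the last channel of the last window. The network is computable in space $O(\log S)$.*

*Proof* Let $\sigma$ be a nonincreasing activation equal to $1$ on $(-\infty,\tau^2/2]$ and to $0$ on $[\tau^2,\infty)$. Let $K=3\ell\nu^2$, so that $\rho_i\le K$ on the box. For $i>\ell$, put
$$\psi_i=\sum_{s\in\mathcal W_i\setminus\{i\}}\big\langle(x^i_s-\mathcal Cx^{i-1}_s)^2\big\rangle+\big\langle(x^i_i-\hat\Phi_ix^{i-1}_{i-1})^2\big\rangle,$$
and define
$$F=w\Big(\rho_\ell+\sum_{i=\ell+1}^T\sigma(\hat\rho_{i-1})(\psi_i-K)\Big).$$
The factor $w$ comes from summing a constant channel. Each summand uses a moderate number of channels and at most two consecutive windows, so $F$ is a network of the stated size.

Since $E_0=0$, the functions $G_0,\dots,G_\ell$ in $\rho_\ell$ are explicit partial sums of $I$. These sums, and the values of $I$ and $E_t$, are computable by Lagrange interpolation in space $O(\log S)$. So are all matrices and activations of $F$.

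By Lemma 4, $\sigma(\hat\rho_{i-1})=\sigma(\rho_{i-1})$. When this number is nonzero, Lemmas 3 and 4 give $\psi_i=\rho_i$. Thus, on the whole box,
$$F=w\Big(\rho_\ell+\sum_{i=\ell+1}^T\sigma(\rho_{i-1})(\rho_i-K)\Big).$$
Differentiating gives
$$\nabla_{x^i_s}F=2c_i\,(x^i_s-[G_s]),\qquad c_i=\sigma(\rho_{i-1})+\sigma'(\rho_i)(\rho_{i+1}-K)\ \ge\ \sigma(\rho_{i-1}).$$
Here $\sigma(\rho_{\ell-1})$ means $1$, and the second term of $c_T$ is absent.

Let $\eta_1=\tau^2/(6\ell\nu)$, and suppose $\|r_F(x)\|_*\le\eta_1$. If $\sigma(\rho_{i-1})=1$, then $c_i\ge1$. Since $[G_s]$ lies in the box, the residual of $x^i_s$ is then entrywise at least $|x^i_s-[G_s]|$ in absolute value. Hence $\|x^i_s-[G_s]\|_*\le\eta_1$. It follows that $\rho_i\le3\ell\nu\eta_1=\tau^2/2$ and $\sigma(\rho_i)=1$. Induction gives $\|x^T_T-[G_T]\|_*\le\eta_1\le1/4$. ∎

### 3.3 From Networks to Quadratic Programs

**Lemma 6** *Let $F$ be a network on a box $[0,B_0]^{n_0}$, with $B_0$ and $1/\eta_1$ moderate. One can compute in logarithmic space a quadratic function $q(x,u,v)$ on a box with moderate sides, and a number $\eta_2$ with $1/\eta_2$ moderate, such that*
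$$\|r_q(x,u,v)\|_*\le\eta_2\quad\Longrightarrow\quad\|r_F(x)\|_*\le\eta_1 .$$
*The number of channels grows by a moderate factor. The Hessian of $q$ is balanced with a moderate bound, and its linear coefficients are moderate.*

*Proof* Let $W\ge\Lambda^{2L+1}$ be a moderate integer, to be fixed below, and put $\delta=1/W$. Interpolate each activation linearly at the $J\le3\Lambda W$ knots $t_j=j\delta\in[-\Lambda,\Lambda]$. The interpolant is
$$\chi^\circ(a)=\chi(-\Lambda)+\sum_j\alpha_j(a-t_j)_+ ,$$
and it satisfies
$$|\alpha_j|\le\Lambda\delta\le1,\quad\sum_j|\alpha_j|\le3\Lambda^2,\quad|\chi^\circ-\chi|\le\Lambda\delta,\quad\Big|\sum_{t_j<a}\alpha_j-\chi'(a)\Big|\le\Lambda\delta. \tag{8}$$

*Construction.* For each coordinate of layer $l$ and each knot, introduce variables $u_j,v_j\in[0,B_l]$. Put $\hat z_0=x$ and $\hat a_l=A_l\hat z_{l-1}$. In each coordinate of layer $l$, put
$$\hat z=\chi(-\Lambda)+\sum_j\alpha_ju_j,\qquad b_j=\hat a-t_j .$$
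These are affine functions of the variables. Choose moderate integers $B_1,\dots,B_L$ in turn, so that $|b_j|\le B_l-1$ throughout the box. Define
$$q=e^T\hat z_L+W\sum\Big(\tfrac12(u_j-v_j-b_j)^2+u_jv_j\Big), \tag{9}$$
where the sum runs over all layers, coordinates and knots. The claims about size and coefficients follow because transposes, products and moderate sums of balanced matrices are balanced with moderate bounds.

*Derivatives.* The chain rule gives $\nabla F=g_0$, where
$$g_L=e,\qquad\gamma_l=\chi_l'(a_l)\,g_l\ \text{ (entrywise)},\qquad g_{l-1}=A_l^T\gamma_l .$$
In particular $\|g_l\|_\infty\le\Lambda^{2L}\le W/\Lambda$. For $q$, define
$$\hat g_L=e,\qquad\hat\gamma=W\sum_j(b_j-u_j+v_j),\qquad\hat g_{l-1}=A_l^T\hat\gamma_l .$$
Then
$$\nabla_xq=\hat g_0,\qquad\partial_{u_j}q=W(u_j-b_j)+\alpha_j\hat g,\qquad\partial_{v_j}q=W(v_j+b_j).$$

*One coordinate.* Let $\Pi$ be the projection onto $[0,B_l]$. Let $\varrho$ be the sum of the absolute values of the $2J$ entries of $r_q$ that belong to this coordinate. A projected step of length $1/W$ is no longer than one of length $1$, so
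$$\sum_j\Big(|u_j-\Pi(b_j-\alpha_j\hat g/W)|+|v_j-\Pi(-b_j)|\Big)\le\varrho .$$
Since $b_j+\Pi(-b_j)=\Pi(b_j)=(b_j)_+$, we obtain
$$|\hat z-\chi^\circ(\hat a)|\le3\Lambda^2\delta|\hat g|+\varrho,\qquad|\hat\gamma-\Gamma(\hat g)|\le W\varrho, \tag{10}$$
where
$$\Gamma(g)=W\sum_j\big(\Pi(b_j)-\Pi(b_j-\alpha_jg/W)\big).$$
The function $\Gamma$ is $3\Lambda^2$-Lipschitz and $\Gamma(0)=0$. If $|g|\le W/\Lambda$, each shift $\alpha_jg/W$ is at most $\delta$ in absolute value. The $j$th contribution to $\Gamma(g)$ is then $\alpha_jg$ for $b_j>\delta$, is $0$ for $b_j<-\delta$, and lies between these values for the at most three remaining knots. By (8),
$$|\Gamma(g)-\chi'(\hat a)g|\le4\Lambda\delta|g| . \tag{11}$$

*All layers.* Let $\eta_2=\delta^2/(2J)$, so that $\|W\varrho\|_*\le\delta$. In the rest of the proof, $O(\cdot)$ hides a fixed power of $\Lambda$ that does not depend on $W$.

By (10), $|\hat\gamma|\le3\Lambda^2|\hat g|+W\varrho$. Backward induction gives $\|\hat g_l\|_*=O(1)$.

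Next, (8) and (10) give
$$|\hat z-z|\le\Lambda|\hat a-a|+\Lambda\delta+3\Lambda^2\delta|\hat g|+\varrho .$$
Forward induction gives $\|\hat z_l-z_l\|_*=O(\delta)$ and $\|\hat a_l-a_l\|_*=O(\delta)$.

Finally, applying (11) to the true value $g$ gives
$$|\hat\gamma-\gamma|\le W\varrho+3\Lambda^2|\hat g-g|+\big(4\Lambda\delta+\Lambda|\hat a-a|\big)\Lambda^{2L}.$$
A second backward induction gives $\|\hat g_0-g_0\|_*=O(\delta)$. Hence $\|r_F(x)\|_*\le\eta_2+O(\delta)$, which is at most $\eta_1$ for a suitable moderate $W$. ∎

**Theorem 1** *From $(C,D)$ one can compute in space $O(\log S)$ a function $q(x)=\frac12x^TQx+c^Tx$ on $[0,1]^n$, a channel $x_{\rm out}$ of its variables, and a moderate integer $1/\eta$, with the following properties.*

*(i) $n\le S^{O(1)}$, $\sqrt w\ge S$ and $n/w\le D(\log S)^{O(1)}$.*

*(ii) $Q$ is symmetric and $1$-balanced, and $\|Q\|_\infty+\|c\|_\infty\le1$. In particular, $\|Q\|\le1$.*

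*(iii) Every feasible $x$ with $\|r_q(x)\|_*\le\eta$ satisfies $|(\nu-1)\langle x_{\rm out}\rangle-\mathrm{val}(C)|\le1/4$.*

*Proof* Apply Lemma 6 to the network of Lemma 5. Rescale every variable to $[0,1]$, drop the constant term, and divide the objective by a moderate integer to obtain (ii).

The absolute value of an entry of the residual is the smaller of two numbers: the absolute partial derivative, and the distance to the bound in the descent direction. The rescaling therefore changes each entry by at most a moderate factor. This gives (iii), with $x_{\rm out}$ the rescaled channel $x^T_T$. ∎

## 4 Optimality of the Exponent

We first convert Theorem 1 into instances of the two problems. We then show that an algorithm with exponent below $2$ reduces the depth of every circuit, including its own.

### 4.1 Hard Instances

**Lemma 7** *For each of the problems QP and $L_2L_p$, one can compute from $(C,D)$ in space $O(\log S)$ an instance with*
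$$N\le S^{O(1)},\qquad\epsilon^{-2}\le D(\log S)^{O(1)} .$$
*From any solution, $\mathrm{val}(C)$ is recovered by a uniform circuit of polynomial size and polylogarithmic depth.*

*Proof* Take $q$ and $\eta$ from Theorem 1.

*Problem QP.* Let $h=1/\lceil\sqrt n\rceil$, and consider $h^2q(y/h)$ on $[0,h]^n$. This is a valid instance, with residual $h\,r_q(y/h)$. Let $\epsilon$ be the largest reciprocal of an integer with $\epsilon\le\eta h\sqrt w$. By (6), Theorem 1(iii) applies to $y/h$ for every solution $y$.

*Problem $L_2L_p$.* Decrease $\eta$ by a constant factor, so that $\mu=\eta/4\le p(1-p)/2$. Let $h=1/(6\lceil\sqrt n\rceil)$, and let $\epsilon$ be the largest reciprocal of an integer with $\epsilon\le\eta^2h\sqrt w/256$. Since $\sqrt w\ge S$ and $S$ is large, $h\le\epsilon$.

Write the variable of (1) as $z\in[0,1]^{2n}$, and put $y=e-z=h(x,x')$. Define
$$P(y)=h^2\big(6\|x+x'-e\|^2+\mu q(x)\big),\qquad R(t)=(1-t)^p-1+pt+\tfrac{p(1-p)}2t^2,$$
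$$f(z)=P(y)+\sum_{l=1}^{2n}R(y_l).$$
Then $H(z)=f(z)-\sum_lz_l^p$ is quadratic, with Hessian $\nabla^2P+p(1-p)I$. Its eigenvalues lie in $[p(1-p)/2,25]$.

In the expansion $(1-t)^p=1-\sum_{j\ge1}a_jt^j$, we have $a_j\ge0$, $\sum_ja_j=1$ and $ja_j\le1$. Hence $-t^3\le R(t)\le0$ on $[0,1]$, and $|R'(t)|\le2t^2$ on $[0,\frac12]$.

Choose the starting point $z^0$ with $x=0$ and $x'=e$, so that $f(z^0)\le0$. Since $y\ge0$,
$$6h^2\|x+x'-e\|^2\ge3\|y\|^2-6nh^2,\qquad h^2|q(x)|\le\|y\|^2+nh^2 .$$
Therefore
$$f(z)\ge\|y\|^2-7nh^2\ge\|y\|^2-\tfrac14 .$$
So the instance is valid, and every solution has $\|y\|\le1/2$.

Let $z$ be a solution. As $z\ge e/2$, the bound $\|s_f(z)\|\le\epsilon$ gives $\|\min\{\nabla_yf,y\}\|\le2\epsilon$. At a largest coordinate $y_l=M$,
$$\partial_{y_l}f\ge12(M-h)-(M+h)-M=10M-13h .$$
If $M>2\epsilon$, both $y_l$ and this derivative exceed $2\epsilon$, which is impossible. Hence $\|R'(y)\|\le2M\|y\|\le2\epsilon$, and
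$$\|\min\{\nabla P(y),y\}\|\le4\epsilon. \tag{12}$$

Put $g=\nabla q(x)$ and $t=12(x+x'-e)$, so that $\nabla P=h(t+\mu g,\,t)$. Let
$$v=|\min\{t+\mu g,x\}|+|\min\{t,x'\}| .$$
By (6) and (12), $\|v\|_*\le8\epsilon/(h\sqrt w)\le\eta^2/32$. In each coordinate, considering which argument attains each minimum gives two alternatives.

- Either $x\le v$, or both $\mu g\le v$ and $x-1\le v+\mu|g|$.
- Either $\mu g\ge-v$, or $1-x\le2v$.

Let $\tilde x=\min\{x,e\}$. The alternatives imply
$$|\tilde x-\Pi(\tilde x-g)|\le2v/\mu,\qquad|x-\tilde x|\le v+\mu|g|,$$
where $\Pi$ projects onto $[0,1]^n$. Theorem 1(ii) gives $\|g-\nabla q(\tilde x)\|_*\le\|x-\tilde x\|_*$, and so $\|g\|_*\le1+\|x-\tilde x\|_*$. It follows that $\|x-\tilde x\|_*\le2(\|v\|_*+\mu)$, and
$$\|r_q(\tilde x)\|_*\le2\|v\|_*/\mu+2\|v\|_*+2\mu\le\eta .$$
Thus Theorem 1(iii) applies to $\tilde x$.

For both problems, the bounds on $N$ and $\epsilon$ follow from Theorem 1(i). Decoding consists of scaling, clipping, averaging one channel and comparing with $1/2$. These operations have polylogarithmic depth. ∎

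### 4.2 Applying an Algorithm to Its Own Circuit

Fix a parallel algorithm for either problem. Given $(C,D)$, compute the instance of Lemma 7. Feed its bits as constants into the circuit of the algorithm, append the decoder, and express the result with NAND gates. This is a logarithmic space map $C\mapsto C'$ with
$$\mathrm{val}(C')=\mathrm{val}(C),\qquad S'\le S^{O(1)} . \tag{13}$$
Up to a constant factor, the depth of $C'$ is at most that of the algorithm plus $(\log S)^{O(1)}$. The circuit $C'$, with this depth bound, is again an admissible input of Lemma 7.

**Theorem 2** *Suppose that QP or $L_2L_p$ has a parallel algorithm of depth $\epsilon^{-\kappa}\log^{O(1)}(N/\epsilon)$ for some $\kappa<2$. Then every language in P can be decided in polylogarithmic space, and EXP = PSPACE.*

*Proof* Choose a rational $a\in(0,1)$ with $a\ge\kappa/2$. By Lemma 7, there is a constant $c\ge2$ such that the map (13) satisfies
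$$S'\le S^c,\qquad D'\le D^a(\log_2S)^c .$$
Apply it $J=\lceil\log\log_2S/\log(1/a)\rceil$ times. The sizes $S_j$ and depth bounds $D_j$ satisfy
$$\log_2S_j\le B:=c^J\log_2S=(\log S)^{O(1)},\qquad D_{j+1}\le D_j^aB^c .$$
Since $D\le S$ and $a^J\le1/\log_2S$,
$$D_J\le D^{a^J}B^{c/(1-a)}\le2B^{c/(1-a)} .$$

The intermediate circuits need not be stored. By recomputing their bits on demand, any bit of the last circuit is obtained in space $O(JB)$. Depth-first evaluation of that circuit takes a further $O(D_JB)$ space. Hence $\mathrm{val}(C)$ is computable in space $(\log S)^{O(1)}$. Circuit evaluation is P-complete under logarithmic space reductions [17], which proves the first claim.

A language decidable in time $2^{n^k}$ belongs to P after its inputs are padded to length $2^{n^k}$. By the first claim, it is decidable in space $n^{O(1)}$. ∎

*Remark 1* Unless EXP = PSPACE, no deterministic method with iterations of polylogarithmic depth solves $L_2L_p$ in $O(\epsilon^{-1}\log\epsilon^{-1})$ or $O(\epsilon^{-3/2})$ iterations. This holds even with polylogarithmic factors in the input length, and although $H$ is a convex quadratic with bounded condition number.

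Some hypothesis is necessary: if P = NC, both problems have polylogarithmic depth by Lemma 1. If subpolynomial factors are allowed, the required hypothesis can be identified exactly.

**Definition 4** The *parallel exponent* of a problem is the infimum of the numbers $\kappa\ge0$ such that, for every $\alpha>0$, some parallel algorithm has depth $O(\epsilon^{-\kappa}(N/\epsilon)^\alpha)$.

**Theorem 3** *The problems QP and $L_2L_p$ have the same parallel exponent, and it is $0$ or $2$. It is $0$ if and only if every language in P has, for every $\alpha>0$, logspace uniform circuits of polynomial size and depth $O(n^\alpha)$.*

*Proof* Both exponents are at most $2$ by Lemma 1. Suppose one is below $2a$, where $a\in(0,1)$ is rational. Fix $\beta>0$ and an integer $J$.

Apply (13) $J$ times, choosing a new algorithm at each stage. Before stage $j$, the size is bounded by a fixed power of the original size $S$. We can therefore choose $\alpha$ in Definition 4 so small that $D_{j+1}=O(D_j^aS^\beta)$. The composition is a logarithmic space map to circuits of polynomial size and depth
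$$D_J=O\big(S^{a^J+\beta/(1-a)}\big).$$
The exponent is arbitrarily small for large $J$ and small $\beta$.

A logarithmic space map has uniform circuits of polynomial size and depth $O(\log^2S)$; see [12,20]. The resulting circuit can be evaluated by $D_J$ rounds of simultaneous updates, each of logarithmic depth. P-completeness of circuit evaluation gives the stated property of P.

Conversely, suppose P has this property. The algorithms of Lemma 1 run in time polynomial in $N/\epsilon$. With $1/\epsilon$ written in unary, their output bits form languages in P. All these bits can thus be computed in depth $O((N/\epsilon)^\alpha)$ for every $\alpha>0$, so both exponents are $0$. ∎

## 5 Final Remarks

For the Euclidean residual, the simplest first order methods for (1) and (2) have the best dimension-free parallel exponent unless EXP = PSPACE. Access to the Hessian and to parallel linear algebra does not lower it. Theorem 3 shows that there is no intermediate possibility.

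Three restrictions remain.

- **The norm.** In the maximum norm of [3], the proof of Lemma 1 shows that $O(\epsilon^{-2})$ single coordinate updates suffice. This leaves no room for the wide circuits on which Section 4.2 depends, and we do not determine the exponent for that norm.
- **The dimension.** Our instances have dimension larger than $\epsilon^{-2}$. They do not exclude a better exponent of $\epsilon$ at the price of a polynomial factor in $n$.
- **The upper bounds.** The reduction to (1) uses the constraints $x\le e$. It says nothing about the problem on the nonnegative orthant, or about the sharpness of the second order algorithm of [3].
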